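# Factor Rotation Without Independence: A Maxwell Theorem for Log-Polynomial Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Rohe and Zeng showed that a factor rotation estimates latent factors that are independent and leptokurtic, and they traced the reason to Maxwell's theorem. The factors sought in applications are often correlated. This paper proves an analogue of Maxwell's theorem for dependent factors.

Let the factors be unknown smooth increasing transformations $Z_j=f_j(X_j)$ of a vector $X$ with density $e^{-\Psi}$. Here $\Psi$ is an unknown polynomial, of unknown degree, that grows like a sum of even powers of the coordinates. The resulting copulas are dense among all copulas. We show that if an invertible linear image of $Z$ also has such a copula, then every factor is a multiple of one of the new coordinates, unless its $f_j$ can be taken to be affine. This exception cannot be removed. No zeros, anchor rows, orthogonality, or auxiliary variables are needed.

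For a fixed number of non-exceptional factors with four moments, principal components followed by a suitably penalized oblique rotation are consistent when the spectral noise-to-signal ratio $\varepsilon_n$ vanishes. Under a further nondegeneracy condition, the root mean squared error is $O_p(\varepsilon_n+n^{-1/2})$.

---

A factor analysis has two steps. Principal Components Analysis (PCA) finds a subspace, and a rotation picks a basis for it. The second step gives the coordinates their meaning. It has long been disputed, because all rotations of Gaussian factors fit equally well (Anderson and Rubin, 1956).

Rohe and Zeng (2020) answered this objection with Maxwell's theorem. Independent variables are rotationally invariant only if they are Gaussian. In the sharper form due to Darmois and Skitovich, independence and non-Gaussianity single out a basis (Kagan et al., 1973; Comon, 1994). Rohe and Zeng proved that Varimax estimates this basis when the factors are leptokurtic. Later work treats its limit distributions (Cape, 2024), optimal rates for a variant (Bing et al., 2023), and its population landscape (Jin, 2026).

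Independence is the weak point of this answer. Students who are good with words tend to be good with numbers. Thurstone (1947) expected such correlations and rotated obliquely. An orthogonal rotation of centered principal components returns uncorrelated columns, so it cannot estimate correlated factors. This leaves the question: *can the distribution of dependent factors single out a basis?*

Existing answers typically keep the factors uncorrelated (Mesters and Zwiernik, 2022; Ribot et al., 2025), or use extra structure such as rows that load on a single factor (Cui et al., 2026). Ma and Sun (2007) proposed modeling the dependence with a copula and left identifiability open. This paper settles identifiability for a dense class of copulas. The observation model is that of Rohe and Zeng.

**Definition 1.** In the **semi-parametric factor model**, the data matrix $A\in\mathbb R^{n\times d}$ has conditional mean $\mathscr A=\mathbf ZB\mathbf Y^T$, where $\mathbf Z\in\mathbb R^{n\times k}$ and $\mathbf Y\in\mathbb R^{d\times k}$ are latent and $B\in\mathbb R^{k\times k}$.

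The rows of $\mathbf Z$ will be independent copies of a random vector $Z\in\mathbb R^k$. A vector with distribution function $F$ and marginals $F_j$ *has copula* $C$ if $F(t)=C(F_1(t_1),\dots,F_k(t_k))$. Every vector has some copula, so the class of copulas must be restricted.

**Definition 2.** A **potential** is a real polynomial $\Psi$ on $\mathbb R^k$ with $\int e^{-\Psi}=1$ such that, for some even $D_1,\dots,D_k\ge2$ and some $c,C>0$,
$$c\sum_j x_j^{D_j}\le\Psi(x)\le C\sum_j x_j^{D_j}\qquad\text{for all large }\|x\|.$$
The copula $C_\Psi$ of a vector $X$ with density $e^{-\Psi}$ is a **log-polynomial copula**. A **smooth log-polynomial factor vector** is
$$Z=(f_1(X_1),\dots,f_k(X_k)),$$
where each $f_j:\mathbb R\to\mathbb R$ is $C^\infty$ with $f_j'>0$.

So the marginals of $Z$ may be any laws with smooth positive densities on open intervals. The next definition plays the role of Gaussianity.

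**Definition 3.** The factor $Z_j$ is **linked** if it is not independent of the vector of remaining factors. It is **flat** if $f_j$ is affine, or if it is not linked and its density is the exponential of a polynomial on all of $\mathbb R$. Otherwise it is **curved**.

In the second kind of flatness we may replace $X_j$ by $Z_j$. Thus a flat factor can always be given an affine $f_j$.

Theorem 3.1 shows that, within this class, every curved factor is identified. Section 1 describes an estimator. Section 2 shows that the class is dense and that flat factors can fail to be identified. Section 3 gives the population result, Section 4 the estimation result, and Section 5 examples. The longer proofs are in the appendices.

**Key Notation:** $\mathcal P(k)$ is the set of signed permutation matrices. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_k$ the $k$th singular value. A tilde means that each column has been centered. The range of $f_j$ is $I_j$, and $g_j=f_j^{-1}$ is the *score* of $Z_j$. The *weight* of a monomial $x^\alpha$ is $\sum_j\alpha_j/D_j$.

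## 1. `ocr`: Oblique Copula Rotation

The estimator looks for the basis in which the principal components are closest to having a log-polynomial copula. For a law $P$ on $\mathbb R^k$ with distribution function $F$, let
$$Q(P,\Psi)=\int\big|F(t)-C_\Psi(F_1(t_1),\dots,F_k(t_k))\big|\,\phi(t)\,dt,$$
where $\phi$ is the standard normal density on $\mathbb R^k$.

For an integer $m$, let $\mathcal R_m$ contain the $k\times k$ matrices with unit-length columns and $\sigma_k\ge1/m$. Let $\Theta_m$ contain the potentials such that

- every $D_j$ is at most $m$, and every coefficient lies in $[-m,m]$;
- $\Psi(x)\ge m^{-1}\sum_jx_j^{D_j}-m$ for all $x$;
- each $X_j$ has mean zero and variance one.

Each $\Theta_m$ is a finite disjoint union of compact sets, one for each degree vector. Every log-polynomial copula comes from some $\Theta_m$.

**Algorithm `ocr`.** Input $A$, the dimension $k$, and a penalty $\lambda_n>0$.

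1. **Centering.** Center the columns of $A$ to get $\widetilde A$.
2. **SVD.** Let $\widehat U\in\mathbb R^{n\times k}$ hold the top $k$ left singular vectors of $\widetilde A$.
3. **Rotation.** Let $\widehat P_R$ be the empirical law of the rows of $\sqrt n\,\widehat UR$. Choose $(\widehat m,\widehat R,\widehat\Psi)$ to minimize $Q(\widehat P_R,\Psi)+m\lambda_n$ over $m\ge1$, $R\in\mathcal R_m$, and $\Psi\in\Theta_m$.

Output the factors $\widehat{\mathbf Z}=\sqrt n\,\widehat U\widehat R$ and their correlation matrix $\widehat R^T\widehat R$.

**Remark 1.1.** The algorithm does not need the marginals or the degrees. Step 3 is nonconvex, and the theory concerns its global minimizer.

## 2. Rotational invariance, dependence, and flat factors

> Log-polynomial copulas approximate every form of dependence. Within this class, flat factors behave as Gaussian factors do under independence.

When every $D_j=2$, the copula is Gaussian, and a linked factor is flat exactly when it is Gaussian. Higher degrees allow nonlinear regressions, dependent variances, clusters, and interactions of any order.

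**Proposition 2.1.** *Every copula is a uniform limit of log-polynomial copulas.*

The next proposition shows why flat factors must be excluded.

**Proposition 2.2.** *Let $Z$ be a smooth log-polynomial factor vector.*

*(a) If two factors are flat, they can be labeled $j,l$ so that, for every $c$, replacing $Z_j$ by $Z_j+cZ_l$ gives a vector with a log-polynomial copula.*

*(b) There is an example with $Z_1$ curved and $Z_2$ flat in which $(Z_1,Z_1+Z_2)$ has a log-polynomial copula.*

Both are proved in Appendix A. For a given potential, flatness excludes just one location–scale family of marginals for each linked factor.

## 3. The population result and its intuition

> PCA determines the centered factors up to an invertible matrix. Theorem 3.1 shows that the curved factors survive every change of basis that stays in the class.

**Theorem 3.1.** *Let $Z$ be a smooth log-polynomial factor vector and let $M\in\mathbb R^{k\times k}$ be invertible. Suppose that $MZ$ has a log-polynomial copula, of any degree. Then every curved factor of $Z$ is a nonzero multiple of a coordinate of $MZ$.*

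*In particular, if all factors are curved, then $M$ is a diagonal matrix times a permutation matrix.*

The theorem puts no condition on the moments of $Z$, the strength of the dependence, or the sparsity of $\Psi$.

For intuition, take $Z_j=\sinh X_j$. These factors have no atoms, no boundary, and no kinks, so a scatter plot shows none of the hyperplanes on which Thurstone placed his zeros. However, the score $\operatorname{arcsinh}$ has branch points at $\pm i$. The log density
$$\log p(z)=-\Psi(g_1(z_1),\dots,g_k(z_k))+\sum_j\log g_j'(z_j)\tag{1}$$
is therefore singular along the complex hyperplanes $z_j=\pm i$. A polynomial $\Psi$ adds no singularities of its own. So these hyperplanes mark the coordinate system, just as real hyperplanes of zeros do.

The proof in Appendix B shows that this is typical. If a factor is lost in the change of basis, then equating two versions of (1) forces its contribution to be analytic. That contribution can have no singularity in the complex plane, and no essential singularity at infinity. Only flat factors remain.

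**Remark 3.1 (Sparse factors).** The core of the proof is local. Suppose each $f_l$ is only nondecreasing, but is smooth with positive derivative on some open interval. Then Proposition B.1 still identifies every linked factor whose $f_j$ is not affine on its interval. An example is $Z_j=\max(e^{X_j}-1,0)$.

## 4. The estimation theorem

> When no factor is flat, `ocr` is consistent. Under one more condition, its error is of the order of the usual bound for the principal subspace, plus $n^{-1/2}$.

**Assumption 1.** The rows of $\mathbf Z$ are independent copies of a fixed smooth log-polynomial factor vector $Z\in\mathbb R^k$. Every factor is curved and has unit variance and a finite fourth moment.

Unit variance only fixes the scale, which $B$ can absorb. Let $\Gamma$ be the correlation matrix of $Z$. It is nonsingular because $Z$ has a density.

**Assumption 2.** Every factor is linked. For each $j$, the only polynomials satisfying $p_0+p_1f_j+p_2/f_j'=0$ are $p_0=p_1=p_2=0$.

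Comparing growth at $\pm\infty$ verifies the second condition for $e^x$, $\sinh x$, and $1/(1+e^{-x})$.

The noise enters only through
$$\varepsilon_n=\frac{\|A-\mathscr A\|}{\sigma_k(\widetilde{\mathscr A})},$$
which is taken to be infinite if the denominator vanishes.

**Theorem 4.1.** *Suppose Assumption 1 holds, $\lambda_n\to0$, and $(\varepsilon_n+n^{-1/2})/\lambda_n\to0$ in probability. Then there are random $P_n\in\mathcal P(k)$ such that*
$$n^{-1/2}\big\|\widehat{\mathbf Z}-\widetilde{\mathbf Z}P_n\big\|_F+\big\|\widehat R^T\widehat R-P_n^T\Gamma P_n\big\|\tag{2}$$
*tends to zero in probability. If Assumption 2 also holds, then (2) is $O_p(\varepsilon_n+n^{-1/2})$.*

The proof is in Appendix C. When $\Gamma\ne I$, no orthogonal rotation is consistent in this sense, because its output satisfies $\widehat{\mathbf Z}^T\widehat{\mathbf Z}/n=I$.

## 5. Modern factor models with dependent factors

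> This section compares Theorem 3.1 with other relaxations of independence. It then applies Theorem 4.1 to linear factor models, networks, and topic models.

### 5.1 Relationship to Independent Components Analysis

Mesters and Zwiernik (2022) replace independence by zeros in a moment or cumulant tensor. Ribot et al. (2025) prove generic identifiability under pairwise mean independence. Both require uncorrelated factors.

Dependent factors have also been treated using a tree structure (Bach and Jordan, 2003), bounded support (Erdogan, 2013), data from several domains (Xu et al., 2026), and loading matrices with enough single-factor rows (Cui et al., 2026). Theorem 3.1 uses one distribution, allows full support and interactions among all factors, and names its exceptional cases. In exchange, it restricts the form of the copula.

### 5.2 Linear factor models and networks

**Corollary 5.1.** *Suppose Assumptions 1 and 2 hold and $n\asymp d$. Let $\mathscr A=\rho_n\mathbf ZB\mathbf Y^T$, with $B$ fixed and invertible and $1/\sigma_k(\mathbf Y)=O_p(d^{-1/2})$. Put $\Delta_n=n\rho_n$ and $\lambda_n=\Delta_n^{-1/4}$. Then (2) is $O_p(\Delta_n^{-1/2})$ in each of the following cases.*

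*(a) $\rho_n=1$, and conditionally on the factors, $A-\mathscr A$ has independent entries with uniformly bounded fourth moments.*

*(b) $A$ is the adjacency matrix of a graph with conditionally independent edges, $\mathbf Y=\mathbf Z$, the factors are bounded, and $\log n\le\Delta_n\le n$.*

*Proof.* Since $\sigma_k(\widetilde{\mathscr A})\ge\rho_n\sigma_k(\widetilde{\mathbf Z})\sigma_k(B)\sigma_k(\mathbf Y)$, its reciprocal is $O_p(1/\Delta_n)$. The bound $\|A-\mathscr A\|=O_p(\sqrt{\Delta_n})$ holds under (a) by Latała (2005), and under (b) by Lei and Rinaldo (2015, Theorem 5.2). Apply Theorem 4.1. ∎

Case (b) includes degree-corrected mixed membership networks with dependent membership strengths $Z_j=1/(1+e^{-X_j})$. Such networks have no pure nodes. The rate is in root mean square, a weaker norm than the row-wise norm of Rohe and Zeng.

### 5.3 Correlated topic models

In the correlated topic model, topic proportions are proportional to $e^{X_j}$ for a Gaussian vector $X$ (Blei and Lafferty, 2007). We adapt the device that Rohe and Zeng use for Latent Dirichlet Allocation. Let a document's length be Poisson with mean proportional to $\sum_je^{X_j}$. The word counts are then conditionally independent Poisson variables, and they follow Definition 1 with $Z_j\propto e^{X_j}$.

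Assumptions 1 and 2 hold if $X$ has any potential, Gaussian or not, in which every coordinate is linked. Here and in the network example, the support already identifies the basis. What Theorem 4.1 adds is the rate.

## 6. Discussion

Independence is one of many restrictions on dependence that make a rotation identifiable. Any log-polynomial copula will do, provided the smooth marginals are curved, and its degree need not be known. For such factors, an oblique rotation estimates the factors and their correlations.

Three limits remain. First, Theorem 4.1 is pointwise in the law of $Z$, and no uniformity near flat laws or over growing degrees is claimed. Second, the proof uses the polynomial form of $\Psi$, so it does not cover families such as the $t$ copulas. Third, $k$ is fixed, and no efficient algorithm for the rotation step is given.

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5, 111–150.

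Artin, M. (1968). On the solutions of analytic equations. *Invent. Math.* 5, 277–291.

Bach, F. R. and Jordan, M. I. (2003). Beyond independent components: trees and clusters. *J. Mach. Learn. Res.* 4, 1205–1233.

Bing, X., He, X., Jin, D. and Zhang, Y. (2023). Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545.

Blei, D. M. and Lafferty, J. D. (2007). A correlated topic model of Science. *Ann. Appl. Stat.* 1, 17–35.

Cape, J. (2024). On varimax asymptotics in network models and spectral methods for dimensionality reduction. arXiv:2403.05461.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36, 287–314.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026). Beyond vintage rotation: bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Erdogan, A. T. (2013). A class of bounded component analysis algorithms for the separation of both independent and dependent sources. *IEEE Trans. Signal Process.* 61, 5730–5743.

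Jin, D. (2026). Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 1273–1282.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 215–237.

Ma, J. and Sun, Z. (2007). Copula component analysis. arXiv:cs/0703095.

Mesters, G. and Zwiernik, P. (2022). Non-independent components analysis. arXiv:2206.13668.

Ribot, Á., Seigal, A. and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Rohe, K. and Zeng, M. (2020). Vintage factor analysis with Varimax performs statistical inference. arXiv:2004.05387.

Thurstone, L. L. (1947). *Multiple Factor Analysis*. University of Chicago Press.

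Titchmarsh, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xu, D., Parkkonen, L., Magliacane, S. and Hyvärinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.

## Appendix A. Proofs for Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Copulas with a continuous positive density on the closed cube are dense: take a Bernstein approximation and mix in a little independence. Rescale such a density to $[-1,1]^k$, and approximate its negative logarithm uniformly by a polynomial $P$.

When $2N>\deg P$, the polynomial $P+\sum_jx_j^{2N}$ is a potential after adding a constant. By dominated convergence, its density tends in $L^1$ to the normalized restriction of $e^{-P}$ to the cube.

Copulas are 1-Lipschitz in the $\ell_1$ norm. So two laws with continuous marginals that are within $\delta$ in total variation have copulas within $(k+1)\delta$ uniformly. ∎

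*Proof of Proposition 2.2.* (a) We may take $Z_j=X_j$ and $Z_l=X_l$, labeled so that $D_j\le D_l$. The shear replaces $x_j$ by $x_j-cx_l$ in $\Psi$. The result is a potential, because $1+(x_j-cx_l)^{D_j}+x_l^{D_l}$ is within constant factors of $1+x_j^{D_j}+x_l^{D_l}$.

(b) Up to a constant, let $\Psi=x_1^6+(x_2-x_1)^2$, and put $Z=(X_1+X_1^3,X_2)$. Then $(Z_1,Z_1+Z_2)$ has the copula of $(X_1,X_2+X_1+X_1^3)$. That vector has potential $x_1^6+(x_2-2x_1-x_1^3)^2$ up to a constant, with degrees $(6,2)$. ∎

## Appendix B. Proof of Theorem 3.1

Two facts about a potential are used throughout. Substituting $\lambda^{1/D_j}x_j$ for $x_j$ and letting $\lambda\to\infty$ shows that every monomial has weight at most one. Restricting to the axes shows that
$$\Psi(x)=\sum_j\psi_j(x_j)+J(x),\qquad\deg\psi_j=D_j,$$
where each monomial of $J$ contains at least two variables. A coordinate is linked exactly when its variable occurs in $J$.

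A vector $W$ with copula $C_\Psi$ is equal in law to a coordinatewise function of $X$. Its law is therefore mutually absolutely continuous with the product of its marginals. Define its scores by $h_i=F_{X_i}^{-1}\circ F_{W_i}$.

**Lemma B.1.** *Suppose $W$ has copula $C_\Psi$ and a smooth positive density $p$ on an open box. Then the scores are smooth on the sides of the box, $h_i'>0$, and $p=e^{-\Psi(h)}\prod_ih_i'$ there.*

*Proof.* By the equivalence just noted, each marginal is absolutely continuous on its side, with $0<F_{W_i}<1$. So $h_i$ is finite, monotone, and locally absolutely continuous. The identity $F_W=F_X\circ h$ gives the density formula almost everywhere.

Fix typical values of the other coordinates. Then $h_i'=c\,p\,e^{\Psi(h)}$ almost everywhere, with $c>0$. This differential equation has a smooth positive right side, so $h_i$ is smooth and $h_i'>0$. ∎

Call $Z_j$ **shared** if it is a multiple of a coordinate of $MZ$. Call that coordinate shared as well.

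**Proposition B.1.** *Suppose $Z$ and $MZ$ have log-polynomial copulas, $M$ is invertible, and $Z$ has a smooth positive density near $z^0$. Let $Z_j$ be unshared. If it is linked, its score is affine near $z_j^0$. If it is not linked, its log density is a polynomial near $z_j^0$.*

*Proof of Theorem 3.1 from Proposition B.1.* Let $Z_j$ be unshared, and apply the proposition at every point of $\prod_lI_l$. If $Z_j$ is linked, then $g_j$ is locally affine on $I_j$, so $f_j$ is affine.

Otherwise its log density is a polynomial on $I_j$, and it remains to show that $I_j=\mathbb R$. The support of $MZ$ is a convex product set, so $M$ maps the closure of $\prod_lI_l$ onto a box. A finite endpoint of $I_j$ would give a facet with normal $e_j$. Its image would be a facet of the second box, and $Z_j$ would be shared. So every unshared factor is flat. ∎

The rest of this appendix proves Proposition B.1.

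### B.1 The functional equation

Translate so that $z^0=0$. Let $Z$ have potential $\Psi$ and scores $g_j$. Let $MZ$ have potential $\Psi^*$, with mixed part $J^*$, and scores $h_i$. By Lemma B.1, near zero,
$$\Psi(g(z))-\sum_j\log g_j'(z_j)=\Psi^*(h(Mz))-\sum_i\log h_i'((Mz)_i)-\log|\det M|.$$

Let $s$ be the vector of shared coordinates of $z$, and let $V=\{z:s=0\}$. Let $\mathcal U$ index the unshared coordinates on both sides. Each $a\in\mathcal U$ has a linear form $\ell_a$, which is $z_j$ or $(Mz)_i$. It also has a score, now written $g_a$ on both sides, and a polynomial $\psi_a$ of degree $D_a$. The forms have two properties.

- On $\mathbb R^k$, no two of them are proportional.
- On $V$, the forms from either side make a basis of the dual space. In particular, two forms can be proportional on $V$ only if they come from opposite sides.

Put
$$u_a=\log g_a',\qquad w_a=\psi_a(g_a)-u_a.$$
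With signs $\chi_a=\pm1$ recording the side, the identity becomes
$$\sum_{a\in\mathcal U}\chi_aw_a(\ell_az)+J\big(g_{\mathcal U},x(s)\big)-J^*\big(g_{\mathcal U},y(s)\big)=\kappa(s).\tag{3}$$
Here $g_{\mathcal U}$ stands for the values $g_a(\ell_az)$ from the appropriate side. The maps $x$ and $y$ collect the scores of the shared coordinates. They are smooth with invertible Jacobians, and $\kappa$ is smooth.

### B.2 The unshared scores are analytic

We remove the unknown functions one at a time, as in the classical proof of the Darmois–Skitovich theorem (Kagan et al., 1973). Let $q=|\mathcal U|-1\ge1$ and fix $a$. For each $b\ne a$, differentiate (3) once along a vector on which $\ell_b=0$ and $\ell_a=1$. This removes every $w_b$ with $b\ne a$.

Now restrict to $V$, where the derivatives of $x,y,\kappa$ are constants. Then $w_a^{(q)}(\ell_az)$ equals a polynomial in the quantities $g_b^{(r)}(\ell_bz)$, for $b\in\mathcal U$ and $r\le q$. Also,
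$$w_a^{(q)}=-\frac{g_a^{(q+1)}}{g_a'}+\text{a polynomial in }g_a,\dots,g_a^{(q)},\frac1{g_a'}.$$

Take $\xi\in V$ with every $\ell_a\xi\ne0$. The functions $\lambda\mapsto g_a^{(r)}(\lambda\ell_a\xi)$, for $a\in\mathcal U$ and $r\le q$, solve a closed first-order system of differential equations with an analytic right side. Hence each $g_a$ is analytic near zero, and so are $u_a$ and $w_a$.

### B.3 The shared scores can be replaced by analytic ones

The maps $x,y,\kappa$ need not be analytic. We use Artin's approximation theorem (Artin, 1968, Theorem 1.2). If a finite system $F(s,v)=0$ of convergent power series has a formal solution $v(s)$ without constant term, then it has a convergent solution that agrees with $v$ to any prescribed order.

Move $\kappa$ to the left side of (3), and regard $x,y,\kappa$ as free variables centered at their values at $s=0$. The resulting expression is analytic by Section B.2. Expand it in the unshared coordinates of $z$, with coefficients $F_\beta(s,x,y,\kappa)$. The ring of convergent power series is Noetherian, so finitely many $F_\beta$ generate the ideal of all of them.

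The Taylor series of $x(s),y(s),\kappa(s)$ solve these equations formally. Artin's theorem gives a convergent solution with the same values and first derivatives at zero. This solution annihilates every $F_\beta$, so it satisfies (3).

Replace $x,y,\kappa$ by this solution. The unshared functions are unchanged. Now (3) holds near zero in $\mathbb C^k$. For some $\eta>0$, the maps $x,y,\kappa$ are holomorphic on $\|s\|_\infty<\eta$, and $x,y$ have invertible Jacobians there. They may no longer act coordinatewise, which is not needed below.

### B.4 There are no finite singularities

The *functions of $a$* are $g_a,u_a,w_a$ if $a$ is linked, and only $w_a$ otherwise. Let $R_a\in(0,\infty]$ be the smallest of their radii of convergence at zero. By the identity theorem, (3) holds on the convex domain
$$\{z\in\mathbb C^k:\ |\ell_az|<R_a\text{ for all }a\in\mathcal U,\ \|s\|_\infty<\eta\}.$$

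Suppose that some $R_a$ is finite. Start from a vector in $V$ on which no $\ell_a$ vanishes, and perturb it slightly and generically to $\xi\in\mathbb R^k$. The forms are pairwise non-proportional, so a single index $a$ maximizes $|\ell_a\xi|/R_a$. Because $\xi$ is close to $V$, this maximum exceeds $\|s(\xi)\|_\infty/\eta$.

Fix any $t_0$ with $|t_0|=R_a$. At $z^*=t_0\xi/(\ell_a\xi)$, the constraint for $a$ is an equality and all the others are strict. The two sides are symmetric, so suppose $\ell_az=z_j$. Write $t=z_j$ and $v=z_{-j}$. For $(t,v)$ near $z^*$ with $|t|<R_a$, equation (3) reads
$$w_a(t)+J(g_a(t),\omega(v))=H(t,v).\tag{4}$$
Here $H$ is holomorphic in a full neighborhood of $z^*$, and $\omega(v)$ lists the other arguments of $J$.

If $a$ is not linked, then $J$ does not involve $g_a$. So (4) extends $w_a$ across $t_0$.

Suppose that $a$ is linked. The map $\omega$ is open, because $g_b'=e^{u_b}\ne0$ for linked $b$ and $x$ has an invertible Jacobian. So there are $v_1,v_2$ near $z^*_{-j}$ for which
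$$P(\cdot)=J(\cdot,\omega(v_1))-J(\cdot,\omega(v_2))$$
is a nonconstant polynomial. Since $P(g_a(t))=H(t,v_1)-H(t,v_2)$, the function $g_a$ stays bounded as $t\to t_0$ inside the disc. Equation (4) also gives
$$g_a'=e^{u_a},\qquad u_a(t)=\psi_a(g_a(t))+J(g_a(t),\omega(v_1))-H(t,v_1).\tag{5}$$

The right side of this differential equation is entire in $g_a$ and holomorphic in $t$ near $t_0$. Cauchy's existence theorem gives a uniform radius of existence for bounded initial values at points near $t_0$. Hence $g_a$ extends across $t_0$. By (5), so do $u_a$ and $w_a$.

In both cases, the functions of $a$ extend across every point of the circle $|t|=R_a$. This contradicts the definition of $R_a$. So the functions of every $a\in\mathcal U$ are entire.

### B.5 There is no essential singularity at infinity

This step uses Hadamard's three-circles theorem and the Borel–Carathéodory inequality (Titchmarsh, 1939). Write $\|\varphi\|_r=\max_{|t|\le r}|\varphi(t)|$. The first says that $\log\|\varphi\|_r$ is convex in $\log r$. The second says that, for $r<R$,
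$$\|\varphi\|_r\le\frac{2r}{R-r}\max_{|t|\le R}\operatorname{Re}\varphi+\frac{R+r}{R-r}|\varphi(0)|.$$

Define
$$G_a(r)=\max\{r,\ \|w_a\|_r,\ \|g_a\|_r^{D_a}\},$$
omitting the last entry if $a$ is not linked. For large $T$, let $r_a(T)$ be the largest solution of $G_a(r)=T$. Call $a$ *wild* if $w_a$, or $g_a$ in the linked case, is not a polynomial.

If $a$ is not wild, then $r_a(T)\ge T^c$ for some $c>0$ and all large $T$. If $a$ is wild, then $\log G_a(r)/\log r\to\infty$. Together with convexity, this gives
$$r_a(T)=T^{o(1)},\qquad\frac{G_a(cr)}{G_a(r)}\to\infty\quad\text{for each }c>1.\tag{6}$$

Suppose that some index is wild. We find a line on which at most one index from each side dominates, and then show that nothing can cancel it.

**Choosing the line.** Let $\bar r=\min_ar_a(T)$. Then $\bar r\to\infty$ and $\bar r=T^{o(1)}$. Along a sequence $T\to\infty$, each ratio $\bar r/r_a(T)$ converges to some $\theta_a\in[0,1]$. The largest $\theta_a$ is one, and only wild indices have $\theta_a>0$.

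Choose a generic real $\xi\in V$. Then every $\ell_a\xi\ne0$, and the set $\mathcal K$ of maximizers of $\theta_a|\ell_a\xi|$ contains at most one index from each side. Rescale $\xi$ and choose $\epsilon\in(0,1)$ so that
$$\theta_a|\ell_a\xi|>1\quad(a\in\mathcal K),\qquad(1+2\epsilon)\theta_b|\ell_b\xi|<1\quad(b\notin\mathcal K).$$
For $1\le r\le1+\epsilon$, set
$$N(r)=\max\Big\{1,\ \max_{a\in\mathcal K}G_a(r\bar r|\ell_a\xi|)/T\Big\}.$$
By (6), $N(1)\to\infty$ along the sequence. For $b\notin\mathcal K$, eventually $G_b((1+2\epsilon)\bar r|\ell_b\xi|)\le T$.

**A self-improving bound.** Let $1/\gamma$ be the largest of the degrees $D$ on either side. We claim that
$$N(r)\le C\delta^{-2}N(r+\delta)^{1-\gamma}\qquad(1\le r<r+\delta\le1+\epsilon).\tag{7}$$
Here and below, $C$ does not depend on $T$, $r$, or $\delta$.

Write $N=N(r+\delta)$, and consider $z=\lambda\xi$ with complex $|\lambda|\le r\bar r$. For a linked $a\in\mathcal K$, Cauchy's estimate gives
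$$|g_a(\ell_az)|\le(NT)^{1/D_a},\qquad|g_a'(\ell_az)|\le\frac{C(NT)^{1/D_a}}{\delta\bar r}.$$
The same bounds hold, with $N$ replaced by one, for linked indices outside $\mathcal K$. They also hold in that form for the components of $x$ and $y$. Indeed, their values and derivatives at $s=0$ are constants, and $\bar r=T^{o(1)}$.

Each monomial of $J$ or $J^*$ has weight at most one and contains at most one variable from $\mathcal K$. That variable contributes weight at most $1-\gamma$, because another variable is present. So the first derivatives of the $J$ and $J^*$ terms of (3) are at most
$$\frac{CTN^{1-\gamma}}{\delta\bar r}$$
at $z$. The derivatives of $\kappa$, and of $w_b$ for $b\notin\mathcal K$, obey the same bound.

Fix $a\in\mathcal K$. Differentiate (3) along a vector of $\mathbb R^k$ on which $\ell_a=1$ and on which the other form in $\mathcal K$, if there is one, vanishes. This vector need not lie in $V$. It follows that $w_a'(\ell_az)$ obeys the bound above. Integrating from zero,
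$$\|w_a\|_{r\bar r|\ell_a\xi|}\le C\delta^{-1}TN^{1-\gamma}.$$

If $a$ is linked, Cauchy's estimate also gives $\operatorname{Re}u_a=\log|g_a'|\le\log(CNT/\delta)$ on the disc of radius $(r+\delta/2)\bar r|\ell_a\xi|$. By Borel–Carathéodory,
$$\|u_a\|_{r\bar r|\ell_a\xi|}\le C\delta^{-1}\log(CNT/\delta)\le C\delta^{-2}TN^{1-\gamma}.$$
Since $\psi_a$ has degree $D_a$ and $\psi_a(g_a)=w_a+u_a$, we have $|g_a|^{D_a}\le C(1+|w_a|+|u_a|)$. The remaining entry of $G_a$ is $r\bar r|\ell_a\xi|\le CT$. This proves (7).

**Iteration.** Apply (7) successively with $\delta_\nu=\epsilon2^{-\nu-1}$, for $\nu=0,1,\dots$. For fixed $T$, the number $N(1+\epsilon)$ is finite. Therefore
$$\log N(1)\le\sum_{\nu\ge0}(1-\gamma)^\nu\log(C\delta_\nu^{-2}).$$
The right side is finite and does not depend on $T$. This contradicts $N(1)\to\infty$, so no index is wild.

If $a$ is linked, then $g_a'=e^{u_a}$ is a polynomial without complex zeros, so $g_a$ is affine. If $a$ is not linked, its log density is $-w_a$ plus a constant, and $w_a$ is a polynomial. This proves Proposition B.1. ∎

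## Appendix C. Proof of Theorem 4.1

Centering removes the mean, so assume $\mathbb EZ=0$. Let $\mathcal M_m$ be the compact set of matrices $M$ for which $M\Gamma M^T$ has unit diagonal and smallest eigenvalue at least $m^{-2}$. Define
$$q(M,\Psi)=Q(\text{law of }MZ,\Psi).$$

Let $W$ and $W^*$ have laws $P,P^*$ and distribution functions $F,F^*$. Since copulas are 1-Lipschitz, every coupling and every $\Psi$ satisfy
$$|Q(P,\Psi)-Q(P^*,\Psi)|\le\min\big\{2\,\mathbb E\|W-W^*\|_1,\ (k+1)\|F-F^*\|_\infty\big\}.\tag{8}$$
The copula $C_\Psi$ is continuous in $\Psi\in\Theta_m$, so $q$ is continuous on $\mathcal M_m\times\Theta_m$. It vanishes exactly when $MZ$ has copula $C_\Psi$. By Theorem 3.1, this forces $M\in\mathcal P(k)$.

**Proposition C.1.** *Under Assumptions 1 and 2, for each $m$ there is $c>0$ such that $q(M,\Psi)\ge c\operatorname{dist}(M,\mathcal P(k))$ on $\mathcal M_m\times\Theta_m$.*

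### C.1 Proof of the theorem from Proposition C.1

Let $\Gamma_n=\widetilde{\mathbf Z}^T\widetilde{\mathbf Z}/n$ and $U=n^{-1/2}\widetilde{\mathbf Z}\Gamma_n^{-1/2}$. When $\varepsilon_n$ is finite, $U$ is an orthonormal basis for the column space of $\widetilde{\mathscr A}$. Weyl's inequality gives
$$\|(I-\widehat U\widehat U^T)\widetilde{\mathscr A}\|\le2\|A-\mathscr A\|,$$
so $\|(I-\widehat U\widehat U^T)U\|\le2\varepsilon_n$. Hence there is an orthogonal $O$ with $\|\widehat U-UO\|_F\le2\sqrt{2k}\,\varepsilon_n$.

Put $M_R=R^TO^T\Gamma^{-1/2}$. The map $R\mapsto M_R$ is a bijection from $\mathcal R_m$ to $\mathcal M_m$. The sample mean and $\Gamma_n-\Gamma$ are $O_p(n^{-1/2})$. So, uniformly over $R$ with unit columns,
$$n^{-1/2}\big\|\sqrt n\,\widehat UR-\mathbf ZM_R^T\big\|_F=O_p(\varepsilon_n+n^{-1/2}).\tag{9}$$

The sets $\{z:Mz\le t\}$ form a VC class. Their empirical probabilities are therefore uniformly within $O_p(n^{-1/2})$ of their true probabilities (van der Vaart and Wellner, 1996). With (8) and (9), this gives
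$$\delta_n:=\sup_{R,\Psi}\big|Q(\widehat P_R,\Psi)-q(M_R,\Psi)\big|=O_p(\varepsilon_n+n^{-1/2}).$$

Let $m_0$ be the smallest $m$ for which $q$ has a zero on $\mathcal M_m\times\Theta_m$. At $m_0$, the minimum of the penalized objective is at most $\delta_n+m_0\lambda_n$. For $m>m_0$ it is at least $(m_0+1)\lambda_n$. For $m<m_0$ it is at least a positive constant minus $\delta_n$.

So with probability tending to one, $\widehat m=m_0$ and $q(M_{\widehat R},\widehat\Psi)\le2\delta_n$. By compactness, $\operatorname{dist}(M_{\widehat R},\mathcal P(k))\to0$ in probability. Under Assumption 2, Proposition C.1 makes this distance $O_p(\delta_n)$. Both claims now follow from (9) and $\widehat R^T\widehat R=M_{\widehat R}\Gamma M_{\widehat R}^T$. ∎

### C.2 Proof of Proposition C.1

Suppose the proposition fails. Then there is a convergent sequence $(M_\nu,\Psi_\nu)$, with $M_\nu\notin\mathcal P(k)$, along which $q=o(\operatorname{dist}(M_\nu,\mathcal P(k)))$. Its limit is a zero of $q$. The assumptions are invariant under signed permutations of $Z$, so we may take the limit to be $(I,\Psi^*)$.

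**Step 1: we may take $\Psi^*=\Psi$.** The two potentials have the same copula. By Lemma B.1, there are smooth increasing bijections $T_j$ of $\mathbb R$ with
$$\Psi(x)=\Psi^*(T(x))-\sum_j\log T_j'(x_j).$$
Fixing $x_{-j}$ gives a differential equation $T_j'(t)=\exp(\text{polynomial in }t,T_j(t))$.

Coordinate $j$ is linked under both potentials. Subtracting the identity at two suitable values of $x_{-j}$ shows that a nonconstant polynomial in $T_j(t)$ equals a polynomial in $t$. As in Section B.4, $T_j$ is then entire and $T_j'$ has no zeros. It also has polynomial growth, so it is affine. Assumption 2 is unchanged by affine changes of $x_j$, which justifies taking $\Psi^*=\Psi$.

Eventually $\Psi_\nu$ has the same degree vector as $\Psi$. Let $e_\nu=\|M_\nu-I\|+\|\Psi_\nu-\Psi\|$, using any norm on the coefficients. Along a subsequence,
$$\frac{M_\nu-I}{e_\nu}\to K,\qquad\frac{\Psi_\nu-\Psi}{e_\nu}\to\dot\Psi,\qquad(K,\dot\Psi)\ne0,$$
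and $q(M_\nu,\Psi_\nu)=o(e_\nu)$. Every monomial of $\dot\Psi$ has weight at most one.

**Step 2: linearization.** Let $F^\nu$ and $F$ be the distribution functions of $M_\nu Z$ and $Z$. Then $F_j^\nu\to F_j$ uniformly, and $(F_j^\nu-F_j)/e_\nu$ is bounded in $L^1(\mathbb R)$. Pass to a subsequence on which these quotients converge vaguely to signed measures.

By dominated convergence and the implicit function theorem, $C_\Psi(u)$ is smooth in $u\in(0,1)^k$ and in the coefficients of weight at most one. Apply the mean value theorem to
$$C_{\Psi_\nu}(F_1^\nu,\dots,F_k^\nu)-C_\Psi(F_1,\dots,F_k),$$
and use $q=o(e_\nu)$. In the sense of distributions on $\prod_jI_j$,
$$\frac{F^\nu(t)-F(t)}{e_\nu}\longrightarrow\sum_j\alpha_j(t_j)\,\partial_jF(t)-\int_{x\le g(t)}\dot\Psi e^{-\Psi}\,dx.$$
Each $\alpha_j$ is a distribution in one variable. It collects the changes in the $j$th marginals of $Z$ and of $X$.

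Apply $\partial_1\cdots\partial_k$. The left side converges to $-\operatorname{div}(p\,Kz)$, where $p$ is the density of $Z$. Thus $\operatorname{div}(p\,(Kz+\alpha))=\dot\Psi(g)\,p$. In the coordinates $x=g(z)$, this is
$$\sum_j(\partial_jV_j-V_j\,\partial_j\Psi)=\dot\Psi,\qquad V_j=b_j(x_j)\sum_{l\ne j}K_{jl}f_l(x_l)+a_j(x_j).\tag{10}$$
Here $b_j=1/f_j'$, and $a_j$ absorbs $\alpha_j$ and the term with $K_{jj}$. Integrating (10) against a test function in $x_{-j}$ gives a linear differential equation for $a_j$ with smooth coefficients. So $a_j$ is smooth, and (10) holds pointwise.

**Step 3: $K=0$.** Quotients of smooth functions by nonzero polynomials form a vector space over the field of rational functions. By Assumption 2, the functions $1,f_j,b_j$ are linearly independent in it. Fix $j\ne l$. Choose functionals, linear over the rational functions of $x_j$ and of $x_l$ respectively, with
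$$\Lambda_j1=\Lambda_jf_j=0,\quad\Lambda_jb_j=1,\qquad\Lambda_l1=0,\quad\Lambda_lf_l=1.$$

With the other coordinates fixed, (10) is a finite sum of products of a function of $x_j$ and a function of $x_l$. So we may apply $\Lambda_j\otimes\Lambda_l$ to it. As functions of $x_j$, the right side and all summands other than the $j$th are polynomial combinations of $1$ and $f_j$. Hence $\Lambda_j$ removes them. In the $j$th summand, $\Lambda_l$ removes everything except the term with $f_l$. What remains is
$$K_{jl}\,(\Lambda_jb_j'-\partial_j\Psi)=0.$$

This holds for all values of the fixed coordinates. If $K_{jl}\ne0$, then $\partial_j\Psi$ depends only on $x_j$, which is impossible for a linked factor. So $K$ is diagonal. The unit-variance constraint gives $(K\Gamma)_{jj}=0$ for each $j$, and therefore $K=0$.

**Step 4: $\dot\Psi=0$.** For fixed $x_{-j}$, equation (10) now says that $a_j'-a_j\partial_j\Psi$ is a polynomial in $x_j$ of degree at most $D_j$. Subtracting at two values of $x_{-j}$ with different $\partial_j\Psi$ shows that $a_j$ is rational. It has no complex pole, since $a_j'$ would have a pole of higher order. Because $\partial_j\Psi$ has degree $D_j-1$ in $x_j$, the polynomial $a_j$ is affine.

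Each $\Psi_\nu$ gives $X_j$ mean zero and variance one. So
$$\int x_j\dot\Psi e^{-\Psi}=\int x_j^2\dot\Psi e^{-\Psi}=0.$$
Since $\dot\Psi e^{-\Psi}=\operatorname{div}(ae^{-\Psi})$, integration by parts gives $\mathbb E\,a_j(X_j)=\mathbb E\,X_ja_j(X_j)=0$. An affine $a_j$ with these properties is zero. Hence $\dot\Psi=0$, which contradicts $(K,\dot\Psi)\ne0$. ∎
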